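# The MINRES Rate for Non-Quadratic Indefinite Problems Without Hessian Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an indefinite quadratic with condition number $\kappa$, MINRES halves the gradient norm every $O(\kappa)$ iterations, without being told which directions have positive or negative curvature. We extend this guarantee beyond quadratics. Let $f$ have a Lipschitz gradient, be strongly convex along an unknown subspace, and be strongly concave along its orthogonal complement. We give a randomized minimum residual method that halves the gradient norm in $O(\kappa\log^2(2\kappa))$ expected gradient evaluations. The method knows only the Lipschitz constant and requires no smoothness of the Hessian. The bound is optimal up to the logarithms, whereas descent on the squared gradient norm gives a bound of order $\kappa^2$. We also obtain near-optimal rates when the two curvature moduli differ, and when a fixed Hessian approximation is available, even one with the wrong inertia.

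## 1 Introduction

We study the problem

$$\text{find } x\in\mathbb R^d \text{ such that } \nabla f(x)=0, \tag{1.1}$$

for a twice continuously differentiable $f$ whose Hessian may be indefinite. If $f$ is quadratic with condition number $\kappa$, MINRES [21] solves (1.1) to relative accuracy $\delta$ in $O(\kappa\log(1/\delta))$ matrix-vector products [8]. For positive definite quadratics, the conjugate gradient (CG) method replaces $\kappa$ by $\sqrt\kappa$. Nesterov's acceleration carries the CG rate over to all smooth strongly convex functions [2], and CG's gains from clustered spectra also have convex non-quadratic counterparts [10]. It is natural to ask whether the rate of MINRES carries over too.

Newton-MR methods use MINRES as a sub-problem solver. The original variants decrease $\|\nabla f\|^2$ and assume that this function is smooth [15, 22]. Later variants decrease $f$ itself [16]. Lim and Roosta [12] show that a Lipschitz gradient is the only smoothness needed for convergence, however crude the Hessian approximation is. Their bounds have the order of those of gradient descent, which cannot be improved over all smooth nonconvex functions [4]. The speed of MINRES on indefinite systems therefore does not appear in the final complexity. The difficulty is that, without Hessian smoothness, the Hessian at a point need not describe $f$ on any neighbourhood of known size.

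The natural non-quadratic setting for this question is that of saddle functions. Indeed, all Hessian eigenvalues of a quadratic have magnitude at least $\mu$ exactly when it is $\mu$-strongly convex along some subspace and $\mu$-strongly concave along the orthogonal complement. If this splitting is *known*, one can flip the sign of the concave part of the gradient. The extragradient method then has complexity of order $\kappa$ [24], and optimal methods for unequal moduli are available [11, 13]. MINRES, however, never uses the splitting.

If the splitting is *unknown*, the standard approach is to decrease $\|\nabla f\|^2$, as in Hamiltonian gradient descent [1] and the original Newton-MR. The resulting global bounds are of order $\kappa^2$ at best. Su, Zhang and Zhao [23] show that uniform nondegeneracy alone allows dimension-free first-order computation without a prescribed curvature orientation. To our knowledge, no bound that is nearly linear in $\kappa$ is available beyond quadratics. Standard acceleration does not supply one. The function $\|\nabla f\|^2$ satisfies a Polyak–Łojasiewicz inequality, but this inequality alone does not permit acceleration [27]; see also Appendix A.3.

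*We show that the rate of MINRES is attainable, up to logarithmic factors, on non-quadratic saddle functions, with no knowledge of the splitting and no smoothness beyond a Lipschitz gradient.* In particular, we obtain expected gradient complexities of

1. $\tilde O(L/\mu)$, by a method whose only input constant is $L$ (Theorem 2);
2. $\tilde O(L/\sqrt{\mu_+\mu_-})$, for convexity and concavity moduli $\mu_+$ and $\mu_-$ (Theorem 3);
3. $\tilde O(1+\varepsilon/\mu)$, given a fixed approximation of the Hessian with error $\varepsilon$ (Theorem 4).

All three rest on one estimate, Lemma 2, which holds for every function with a Lipschitz gradient.

Notation and definitions close this section. Section 2 describes the method. Section 3 gives its iteration complexity, its operation complexity, and the effect of inexact Hessian information. Section 4 concludes, and routine verifications are in the appendix.

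### Notation

We write $g=\nabla f$, $H=\nabla^2f$ and $g_0=g(x_0)$. The constant $L>0$ is a Lipschitz constant of $g$. The Euclidean and spectral norms are $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. The index $k$ counts iterations, the index $j$ labels damping rates, and superscripts count inner iterations. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms. Nothing depends on $d$.

### Definitions

**Definition 1 (Hidden Saddle).** Let $0<\mu_+,\mu_-\le L$. We call $f$ a $(\mu_+,\mu_-)$-hidden saddle if there is a subspace $U$ such that, for all $x\in\mathbb R^d$, $u\in U$ and $v\in U^\perp$,

$$\langle u,H(x)u\rangle\ge\mu_+\|u\|^2,\qquad \langle v,H(x)v\rangle\le-\mu_-\|v\|^2 .$$

Neither $U$ nor its dimension is given to the algorithm. We set $\mu=\min\{\mu_+,\mu_-\}$ and $\kappa=L/\mu$.

The main analysis needs only the following weaker property.

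**Definition 2 ($\Lambda$-Secant Condition).** Let $\Lambda\ge1$. The function $f$ satisfies the $\Lambda$-secant condition if there is a matrix $J$ with $\|J\|\le1$ such that, for all $x,s\in\mathbb R^d$,

$$\langle y,Js\rangle+\|y\|^2\ \ge\ \frac{\|s\|^2}{\Lambda},\qquad\text{where } y=\frac{g(x+s)-g(x)}{L}. \tag{1.2}$$

Neither $J$ nor $\Lambda$ is given to the algorithm.

**Example 1.** The following claims are verified in Appendix A.1.

- (a) A hidden saddle satisfies (1.2) with $\Lambda=\kappa$. This includes every quadratic with an invertible Hessian.
- (b) Let $f(u,v)=h(u)+\langle v,Au-b\rangle$, where $h$ is $\mu$-strongly convex and $AA^\top\succeq\sigma^2I$ with $\sigma>0$. Then (1.2) holds with $\Lambda=4\max\{L/\mu,L^2/\sigma^2\}$.
- (c) If we know only that $\|H(x)^{-1}\|\le1/\mu$ for all $x$, then (1.2) holds with $\Lambda=L^2/\mu^2$.

**Definition 3 ($\varepsilon_g$-Stationarity).** A point $x$ is $\varepsilon_g$-stationary if $\|g(x)\|\le\varepsilon_g$. We always take $0<\varepsilon_g\le\|g_0\|/2$.

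**Definition 4 (Fixed Inexact Hessian).** A symmetric matrix $\bar H$ is an $\varepsilon$-inexact Hessian if $\|H(x)-\bar H\|\le\varepsilon$ for all $x$.

Definition 4 is the noise model of [12], restricted to one matrix for all points. It is used only in Section 3.3.

## 2 A Nonlinear Minimum Residual Method

In this section and in Section 3.1, we replace $f$ by $f/L$, so that $L=1$. This does not affect (1.2).

We measure the residual of the shifted equation $g(x)=w$. The gradient of $\|g(x)-w\|^2$ need not be Lipschitz, so we use a smooth substitute in the spirit of regularized gap functions [7]:

$$\Phi(x,w)=\max_{p\in\mathbb R^d}\Big\{2f(x+p/2)-2f(x)-\langle w,p\rangle-\tfrac12\|p\|^2\Big\}. \tag{2.1}$$

The following properties are proved in Appendix A.2.

**Properties 1.** *The maximizer $\hat p=\hat p(x,w)$ in (2.1) is the unique solution of $\hat p=g(x+\hat p/2)-w$, and it is $2$-Lipschitz in $x$. Let $\hat q=2\big(g(x+\hat p/2)-g(x)\big)$. Then $\Phi$ is continuously differentiable, with $\nabla_x\Phi=\hat q$ and $\nabla_w\Phi=-\hat p$. Moreover,*

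$$\tfrac14\|\hat p\|^2\le\Phi(x,w)\le\|g(x)-w\|^2,\qquad \|g(x)-w\|\le\tfrac32\|\hat p\|, \tag{2.2}$$

*and, for all $a,b\in\mathbb R^d$,*

$$\Phi(x+a,w+b)\le\Phi(x,w)+\langle\hat q,a\rangle-\langle\hat p,b\rangle+4\|a\|^2+2\|b\|^2. \tag{2.3}$$

The sub-problem is to approximate $(\hat p,\hat q)$. Algorithm 1 does so with $N+1$ gradient evaluations.

> **Algorithm 1.** $\mathrm{Probe}(z,w,N)$
>
> 1. Set $p^{(0)}=0$.
> 2. For $t=0,\dots,N-1$, set $p^{(t+1)}=g(z+p^{(t)}/2)-w$.
> 3. Return $p=p^{(N)}$ and $q=2\big(g(z+p/2)-g(z)\big)$.

The map in Step 2 is a contraction with factor $1/2$. Hence

$$\|q-\hat q\|\le\|p-\hat p\|\le2^{-N}\|\hat p\|,\qquad \|q\|\le\|p\|. \tag{2.4}$$

However inexact $p$ is, $(p/2,q/2)$ is an exact secant pair of $g$. The vector $q$ plays the role of a Hessian-vector product.

Fix an integer $m\ge1$ and let $T=2^m$. Define damping rates $\gamma_j$ and weights $c_j$ by

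$$\gamma_j=2^{-j-2},\quad c_j=\frac1{2m}\quad(0\le j<m),\qquad\qquad \gamma_m=0,\quad c_m=\frac12 .$$

The weights sum to one, and a bar denotes the weighted mean, as in $\bar w_k=\sum_{j=0}^m c_jw_{j,k}$. For each rate, the method stores a velocity $v_j$ and a shift $w_j$.

> **Algorithm 2.** Nonlinear-MR$(x_0,m)$
>
> 1. Set $v_{j,0}=w_{j,0}=0$ for $0\le j\le m$.
> 2. For $k=0,\dots,T-1$:
>    - Draw an independent exponential variable $\alpha_k$ of mean one, and set $z_k=x_k+\alpha_k\bar v_k$.
>    - Compute $(p_k,q_k)=\mathrm{Probe}(z_k,\bar w_k,m+5)$, and set $x_{k+1}=z_k-q_k/8$.
>    - For each $j$, set $u_{j,k}=v_{j,k}-q_k/16$ and $v_{j,k+1}=(1-\gamma_j)u_{j,k}$.
>    - For each $j$, set $r_{j,k}=p_k+\bar w_k-w_{j,k}$ and $w_{j,k+1}=w_{j,k}+\gamma_jr_{j,k}$.
> 3. Return a point $z_k$ with the smallest gradient norm.

Averaging velocities with different damping rates is the aggregated momentum idea of Lucas et al. [17]. Exponential step sizes come from continuized acceleration [6] and from the random scaling of Zhang and Cutkosky [29]. They replace a line-search, because integration by parts gives

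$$\mathbb E\big[\varphi(\alpha_k)-\varphi(0)\big]=\mathbb E\,\varphi'(\alpha_k) \tag{2.5}$$

whenever $\varphi'$ is Lipschitz.

The additional ingredient is that the residual is damped in the same way as the velocity. Since $p_k+\bar w_k\approx g(z_k+p_k/2)$, each $w_j$ with $j<m$ is a moving average of past gradients. The vector $r_j$ then measures how much the gradient has changed over the last $1/\gamma_j$ iterations. Thus the method penalizes variation of the gradient on every time scale. This is what replaces Hessian smoothness in the analysis.

The complete method restarts Algorithm 2 and finds $m$ by trial. One run stores $O(m)$ vectors.

> **Algorithm 3.** Restarted Nonlinear-MR$(x_0,\varepsilon_g)$
>
> 1. Set $x=x_0$.
> 2. While $\|g(x)\|>\varepsilon_g$: run Algorithm 2 from $x$ with $m=1,2,\dots$, until its output $z$ satisfies $\|g(z)\|\le\|g(x)\|/2$. Then set $x=z$.
> 3. Return $x$.

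## 3 Theoretical Analyses

The following is our only smoothness requirement, and it is in force throughout.

**Assumption 1.** *We have $f\in C^2(\mathbb R^d)$ and $\|H(x)\|\le L$ for all $x$.*

In particular, $f$ need not be bounded below, and no modulus of continuity of $H$ is assumed.

### 3.1 Iteration Complexity

Recall that $L=1$ here. Lemma 1 bounds the total amount of damping in one run. Lemma 2 converts this into a bound on the secant pairs. Neither lemma uses (1.2).

Define the energy and the dissipation by

$$E_k=\Phi(x_k,\bar w_k)+\frac12\sum_{j=0}^m c_j\|w_{j,k}-\bar w_k\|^2+8\sum_{j=0}^m c_j\|v_{j,k}\|^2,$$

$$D_k=\frac{\|q_k\|^2}{32}+\sum_{j=0}^{m-1}c_j\gamma_j\Big(\frac12\|r_{j,k}\|^2+8\|u_{j,k}\|^2\Big).$$

All terms are nonnegative, and $E_0\le\|g_0\|^2$ by (2.2). Let $\hat p_k,\hat q_k$ be the exact quantities at $(z_k,\bar w_k)$, and let $\mathbb E_k$ denote expectation given $\alpha_0,\dots,\alpha_{k-1}$.

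We first record some crude bounds. Put $\rho_k=(2+\alpha_k)\sqrt{E_k}$, so that $\mathbb E_k\rho_k^2=10E_k$. Jensen's inequality gives $\|\bar v_k\|\le\sqrt{E_k/8}$ and $\sum_jc_j\|w_{j,k}-\bar w_k\|\le\sqrt{2E_k}$. Since $w_{m,k}=0$ and $c_m=1/2$, we also have $\|\bar w_k\|\le2\sqrt{E_k}$. By Properties 1, $\|\hat p_k\|\le2\sqrt{E_k}+2\alpha_k\|\bar v_k\|$. Together with (2.4), these imply

$$\|\bar v_k\|\le\frac{\rho_k}4,\quad \|\hat p_k\|\le\rho_k,\quad \|q_k\|\le\|p_k\|\le2\rho_k,\quad \sum_jc_j\|r_{j,k}\|\le3\rho_k,\quad \|r_{m,k}\|\le3\rho_k. \tag{3.1}$$

**Lemma 1.** *In Algorithm 2, $\mathbb E E_k\le2E_0$ for all $k\le T$, and*

$$\mathbb E\Big[E_T+\sum_{k<T}D_k\Big]\le2E_0 .$$

*Proof.* Fix $k$ and drop it from the notation. Let $\tau=2^{-m-5}=1/(32T)$. We follow the energy through the three parts of an iteration.

*The step from $x$ to $z$.* Apply (2.5) to $\varphi(\alpha)=\Phi(x+\alpha\bar v,\bar w)$. This gives

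$$\mathbb E_k\big[\Phi(z,\bar w)-\Phi(x,\bar w)\big]=\mathbb E_k\langle\hat q,\bar v\rangle. \tag{3.2}$$

*The updates of the position and the shifts.* Let $\delta_j=\gamma_jr_j$. By (2.3), replacing $z$ by $z-q/8$ and each $w_j$ by $w_j+\delta_j$ changes the first two terms of the energy by at most

$$-\frac18\langle\hat q,q\rangle+\frac{\|q\|^2}{16}-\sum_jc_j\langle\hat p+\bar w-w_j,\delta_j\rangle+2\|\bar\delta\|^2+\frac12\sum_jc_j\|\delta_j-\bar\delta\|^2 .$$

Since $\gamma_j\le1/4$, the last two terms are together at most $2\sum_jc_j\|\delta_j\|^2\le\frac12\sum_jc_j\gamma_j\|r_j\|^2$. Also, $\hat p+\bar w-w_j=r_j+(\hat p-p)$. By (2.4), the change is therefore at most

$$-\frac{\|q\|^2}{16}-\frac12\sum_jc_j\gamma_j\|r_j\|^2+\tau\|\hat p\|\Big(\frac{\|q\|}8+\frac14\sum_jc_j\|r_j\|\Big). \tag{3.3}$$

*The updates of the velocities.* Expand $\|u_j\|^2=\|v_j-q/16\|^2$ and use $(1-\gamma_j)^2\le1-\gamma_j$. The third term of the energy changes by at most

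$$-\langle q,\bar v\rangle+\frac{\|q\|^2}{32}-8\sum_jc_j\gamma_j\|u_j\|^2. \tag{3.4}$$

Now add (3.2)–(3.4). The terms involving $\bar v$ leave $\langle\hat q-q,\bar v\rangle\le\tau\|\hat p\|\|\bar v\|$. By (3.1), all terms containing $\tau$ sum to at most $\frac54\tau\rho_k^2$. Hence

$$\mathbb E_k[E_{k+1}+D_k]\le\Big(1+\frac{25\tau}{2}\Big)E_k\le\Big(1+\frac1{2T}\Big)E_k .$$

This gives $\mathbb EE_k\le e^{1/2}E_0\le2E_0$ for $k\le T$. Summing the same inequality over $k<T$ gives the second claim. ∎

The triangle inequality alone would bound the matrix in the next lemma only by a multiple of $\sqrt T$. Summation by parts on each time scale reduces this to $m=\log_2T$. The argument is a discrete form of the Littlewood–Paley proof of the duality between the Sobolev spaces of orders $1/2$ and $-1/2$.

**Lemma 2.** *In Algorithm 2,*

$$\mathbb E\left[\Big\|\sum_{k<T}q_kp_k^\top\Big\|_*+\sum_{k<T}\|q_k\|^2\right]\le2000\,m\,\|g_0\|^2 .$$

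*Proof.* For $j<m$, let

$$d_{j,k}=w_{j,k}-w_{j+1,k}.$$

For $k<T$, this also equals $r_{j+1,k}-r_{j,k}$. Since $p_k=\sum_jc_jr_{j,k}$, we have

$$p_k=r_{0,k}+\sum_{j<m}C_jd_{j,k},\qquad C_j=\sum_{i>j}c_i\in[0,1].$$

Writing $M=\sum_{k<T}q_kp_k^\top$, we obtain

$$\|M\|_*\le\sum_{k<T}\|q_k\|\|r_{0,k}\|+\sum_{j<m}\Big\|\sum_{k<T}q_kd_{j,k}^\top\Big\|_*. \tag{3.5}$$

As $\gamma_0=1/4$, the terms of the first sum satisfy

$$\|q_k\|\|r_{0,k}\|\le\|q_k\|^2+\gamma_0\|r_{0,k}\|^2\le32mD_k. \tag{3.6}$$

In the $j$th term of the second sum, we express $q_k$ through the velocity with the same index: $q_k/16=v_{j,k}-u_{j,k}$. Since $v_{j,0}=0$ and $v_{j,k+1}=(1-\gamma_j)u_{j,k}$, summation by parts gives

$$\frac1{16}\sum_{k<T}q_kd_{j,k}^\top=\sum_{k<T}u_{j,k}\big((1-\gamma_j)d_{j,k+1}-d_{j,k}\big)^\top-v_{j,T}d_{j,T}^\top. \tag{3.7}$$

The update of the shifts yields

$$(1-\gamma_j)d_{j,k+1}-d_{j,k}=(1-\gamma_j)(\gamma_jr_{j,k}-\gamma_{j+1}r_{j+1,k})-\gamma_j(r_{j+1,k}-r_{j,k}).$$

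This vector has norm at most $2\gamma_j(\|r_{j,k}\|+\|r_{j+1,k}\|)$. Thus the $k$th summand on the right of (3.7) has nuclear norm at most

$$\gamma_j\big(2\|u_{j,k}\|^2+\|r_{j,k}\|^2+\|r_{j+1,k}\|^2\big).$$

We have $\gamma_j=2\gamma_{j+1}$ for $j\le m-2$, and $\gamma_{m-1}=1/(2T)$. The sum of these bounds over $j<m$ is therefore at most

$$\sum_{j<m}\gamma_j\big(2\|u_{j,k}\|^2+3\|r_{j,k}\|^2\big)+\frac{\|r_{m,k}\|^2}{2T}\le12mD_k+\frac{\|r_{m,k}\|^2}{2T}. \tag{3.8}$$

For the boundary terms, use $\|d_{j,T}\|\le\|w_{j,T}-\bar w_T\|+\|w_{j+1,T}-\bar w_T\|$ and $c_j\ge1/(2m)$ to get

$$\sum_{j<m}\|v_{j,T}\|\|d_{j,T}\|\le\sum_{j\le m}\big(\|v_{j,T}\|^2+\|w_{j,T}-\bar w_T\|^2\big)\le4mE_T. \tag{3.9}$$

Combining (3.5)–(3.9), we find

$$\|M\|_*\le224m\sum_{k<T}D_k+64mE_T+\frac8T\sum_{k<T}\|r_{m,k}\|^2 .$$

By (3.1) and Lemma 1, $\mathbb E\|r_{m,k}\|^2\le180E_0$. Lemma 1 now gives $\mathbb E\|M\|_*\le(448m+1440)E_0$ and $\mathbb E\sum_k\|q_k\|^2\le64E_0$. The claim follows from $m\ge1$ and $E_0\le\|g_0\|^2$. ∎

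We can now state the convergence rate of one run.

**Theorem 1.** *Let Assumption 1 and the $\Lambda$-secant condition hold. For every $m\ge1$, Algorithm 2 satisfies*

$$\mathbb E\sum_{k<T}\|g(z_k)\|^2\le18000\,\Lambda\log_2(T)\,\|g_0\|^2,\qquad T=2^m .$$

*Proof.* Apply (1.2) to the secant pair $(p_k/2,q_k/2)$, multiply by four, and sum over $k$. Since $\|J\|\le1$,

$$\frac1\Lambda\sum_{k<T}\|p_k\|^2\le\operatorname{tr}(J^\top M)+\sum_{k<T}\|q_k\|^2\le\|M\|_*+\sum_{k<T}\|q_k\|^2. \tag{3.10}$$

It remains to compare $g(z_k)$ with $p_k$. For a sequence of vectors, write $|a|_T=(\sum_{k<T}\|a_k\|^2)^{1/2}$. For $j<m$, we have $w_{j,k+1}=(1-\gamma_j)w_{j,k}+\gamma_jr_{m,k}$. By convexity,

$$\|w_{j,k+1}\|^2\le(1-\gamma_j)\|w_{j,k}\|^2+\gamma_j\|r_{m,k}\|^2 .$$

Summing over $k$ and using $w_{j,0}=0$ gives $|w_j|_T\le|r_m|_T$. Since $w_m=0$ and $r_m=p+\bar w$,

$$|\bar w|_T\le\tfrac12|r_m|_T\le\tfrac12\big(|p|_T+|\bar w|_T\big),$$

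so $|\bar w|_T\le|p|_T$. Moreover, (2.2) and (2.4) give $\|g(z_k)-\bar w_k\|\le\frac32\|\hat p_k\|\le2\|p_k\|$. Therefore $|g(z)|_T\le3|p|_T$. The result follows from (3.10) and Lemma 2. ∎

**Remark 1.** The matrix $J$ enters only in (3.10), because Lemma 2 controls all orientations at once. This is why the method never needs to learn the splitting. For a general $f$, Lemma 2 is an averaged analogue of the alternative in [12] between a solution direction and a limited curvature direction. Either the gradient decreases, or the secant pairs exhibit an average curvature of $\tilde O(L/T)$ in every orientation.

### 3.2 Operation Complexity

We now count gradient evaluations, including those in Algorithm 1. We return to a general $L$, and the algorithms are applied to $f/L$.

**Theorem 2 (Operation Complexity of Algorithm 3).** *Let Assumption 1 and the $\Lambda$-secant condition hold. Algorithm 3 almost surely returns an $\varepsilon_g$-stationary point, and its expected number of gradient evaluations is*

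$$O\Big(\Lambda\log^2(2\Lambda)\,\log\frac{\|g_0\|}{\varepsilon_g}\Big).$$

*In particular, this holds with $\Lambda=\kappa$ for every hidden saddle.*

*Proof.* Consider one pass of the while loop, conditionally on its starting point. By Theorem 1 and Markov's inequality, the run with parameter $m$ fails to halve the gradient norm with probability at most $72000\Lambda m/2^m$. This bound is nonincreasing in $m$. Let $m_\star$ be the first $m$ at which it is at most $1/8$. Then $2^{m_\star}=O(\Lambda\log(2\Lambda))$.

A run costs $2^m(m+6)$ gradients. This cost grows by a factor between two and four when $m$ increases by one. Runs use independent randomness, so the run with parameter $m_\star+i$ is reached with probability at most $8^{-i}$. The expected cost of a pass is thus $O(2^{m_\star}m_\star)=O(\Lambda\log^2(2\Lambda))$. There are at most $\lceil\log_2(\|g_0\|/\varepsilon_g)\rceil$ passes. ∎

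**Remark 2.** The dependence on $\kappa$ is optimal up to logarithms, already for quadratics. On symmetric systems with spectrum in $[-L,-\mu]\cup[\mu,L]$ and $\kappa\ge2$, deterministic methods need $\Omega(\kappa\log(1/\delta))$ matrix-vector products to reach relative residual $\delta$ in high dimension [8, 18]. For randomized methods, a fixed constant reduction of the residual requires $\Omega(\kappa/(\log^2\kappa\,\log\log\kappa))$ products for large $\kappa$ [26, Theorem 6.5]; see also [5]. These bounds also cover methods that use function values or exact Hessian-vector products.

MINRES is faster when the gap around zero is asymmetric. This feature also carries over. We place Algorithm 3 inside an accelerated proximal point method, as is done for convex problems in [14] and for known splittings in [13].

**Theorem 3.** *Let $f$ be a $(\mu_+,\mu_-)$-hidden saddle satisfying Assumption 1. Given $L$, $\mu_+$ and $\mu_-$, one can find an $\varepsilon_g$-stationary point with an expected number of gradient evaluations of*

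$$O\Big(\frac{L}{\sqrt{\mu_+\mu_-}}\,\log^3(2\kappa)\,\log\frac{\kappa\|g_0\|}{\varepsilon_g}\Big).$$

*Proof.* Replacing $f$ by $-f$ if necessary, assume $\mu_+\le\mu_-$. Set $\nu=\mu_-/2$ and

$$f_z(x)=f(x)+\frac\nu2\|x-z\|^2 .$$

Each $f_z$ is a $(\nu,\nu)$-hidden saddle with a $2L$-Lipschitz gradient. By (A.1), it has a unique stationary point $X(z)$, and $\|\nabla f_z(x)\|\ge\nu\|x-X(z)\|$ for all $x$. Let $\phi(z)=f_z(X(z))$. The implicit function theorem gives

$$\nabla\phi(z)=\nu(z-X(z)),\qquad \nabla^2\phi(z)=\nu H(H+\nu I)^{-1},\quad H=H(X(z)).$$

By the Courant–Fischer theorem, the spectrum of $H$ lies in $[-L,-2\nu]\cup[\mu_+,L]$. The map $\lambda\mapsto\nu\lambda/(\lambda+\nu)$ sends this set into $[\sigma,\ell]$, where $\sigma=\mu_+/3$ and $\ell=\mu_-$. So $\phi$ is $\sigma$-strongly convex with an $\ell$-Lipschitz gradient. Its minimizer $x^\star$ is the stationary point of $f$.

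Let $\theta=\sqrt{\sigma/\ell}$. One step of Nesterov's method maps a pair $(a,b)$ to $(a^+,b^+)$, where

$$z=\frac{a+\theta b}{1+\theta},\qquad a^+=z-\frac{\nabla\phi(z)}\ell,\qquad b^+=(1-\theta)b+\theta z-\frac\theta\sigma\nabla\phi(z).$$

From any pair, this step contracts $V(a,b)=\phi(a)-\phi(x^\star)+\frac\sigma2\|b-x^\star\|^2$ by the factor $1-\theta$ [2, Chapter 4].

To approximate $\nabla\phi(z)$, run Algorithm 3 on $f_z$ from $z$, until it returns $x$ with $\|\nabla f_z(x)\|\le\sigma\|g(z)\|/(6L)$. Use $\nu(z-x)$ in place of $\nabla\phi(z)$. The error $e$ satisfies

$$\|e\|=\nu\|x-X(z)\|\le\frac\sigma6\|z-x^\star\|\le\frac\sigma6\sqrt{\frac{2V}\sigma}.$$

The function $\sqrt{\phi-\phi(x^\star)}$ is $\sqrt{\ell/2}$-Lipschitz. Hence the error changes $\sqrt{V(a^+,b^+)}$ by at most

$$\Big(\frac\ell2\frac{\|e\|^2}{\ell^2}+\frac\sigma2\frac{\theta^2\|e\|^2}{\sigma^2}\Big)^{1/2}=\frac{\|e\|}{\sqrt\ell}\le\frac\theta4\sqrt V .$$

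Each inexact step therefore contracts $\sqrt V$ by the factor $1-\theta/4$.

Start from $a=b=x_0$, where $V\le\ell\|x_0-x^\star\|^2\le\ell\|g_0\|^2/\mu_+^2$. Since $\|g(a)\|\le L\sqrt{2V/\sigma}$, it suffices to take $O(\sqrt{\mu_-/\mu_+}\log(\kappa\|g_0\|/\varepsilon_g))$ steps. As $\nabla f_z(z)=g(z)$, Theorem 2 with $\Lambda=4L/\mu_-$ bounds the conditional expected cost of each step by $O((L/\mu_-)\log^3(2\kappa))$. ∎

**Remark 3.** The factor $L/\sqrt{\mu_+\mu_-}$ is necessary for gradient-span methods even when the splitting is known [28]. In this sense, not knowing which variables to minimize and which to maximize costs only logarithmic factors. Taking $U=\mathbb R^d$ and $\mu_-=L$ recovers Nesterov's $\sqrt\kappa$, again up to logarithms.

### 3.3 Inexact Hessian Information

Suppose an $\varepsilon$-inexact Hessian $\bar H$ is available. If $\varepsilon>\mu$, it may be singular or have the wrong inertia. Nevertheless, it replaces $L$ by $\varepsilon$ in the gradient complexity. We use absolute value preconditioning, as proposed for linear systems in [25]. For known splittings, bounds of order $\varepsilon/\mu$ appear in the literature on data similarity [3]. Below we count gradients of $f$, and linear algebra with $\bar H$ is not counted.

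**Theorem 4.** *Let $f$ be a hidden saddle satisfying Assumption 1, and let $\bar H$ be an $\varepsilon$-inexact Hessian with $0<\varepsilon\le L$. Set*

$$B=|\bar H|+\varepsilon I,\qquad n=1+\lfloor\log_2(3L/\varepsilon)\rfloor .$$

*Then $\tilde f(z)=f(B^{-1/2}z)$ has a $1$-Lipschitz gradient and satisfies the secant condition with $\Lambda=1+16n\varepsilon/\mu$. Consequently, Algorithm 3 applied to $\tilde f$ yields an $\varepsilon_g$-stationary point of $f$ in an expected number of gradient evaluations of*

$$O\Big(\Lambda\log^2(2\Lambda)\,\log\frac{L\|g_0\|}{\varepsilon\,\varepsilon_g}\Big)=\tilde O\Big(1+\frac\varepsilon\mu\Big).$$

*Proof.* The Lipschitz claim follows from $-B\preceq H(x)\preceq B$. Let $J$ be the reflection in (A.1). Let $S=\operatorname{sign}(\bar H)$, with $\operatorname{sign}(0)=1$. Then $S$ is orthogonal, commutes with $B$, and satisfies $\bar HS=|\bar H|$. For every $H=H(x)$ and every $s$,

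$$\langle Hs,Ss\rangle\ge\langle s,Bs\rangle-2\varepsilon\|s\|^2,\qquad \langle Hs,Js\rangle\ge\mu\|s\|^2 .$$

Thus $K=S+(2\varepsilon/\mu)J$ satisfies $\langle Hs,Ks\rangle\ge\langle s,Bs\rangle$. Equivalently, $\tilde K=B^{1/2}KB^{-1/2}$ satisfies

$$\langle\nabla^2\tilde f(z)s,\tilde Ks\rangle\ge\|s\|^2\qquad\text{for all } z,s .$$

Integrating along segments gives (1.2) with the matrix $\tilde K/\Lambda$, provided $\|\tilde K\|\le\Lambda$. So it suffices to show that $\|B^{1/2}JB^{-1/2}\|\le8n$.

Let $\beta_i=2^i\varepsilon$, and let $W_i$ be the spectral subspace of $B$ for $[\beta_i,2\beta_i)$. Since $\varepsilon I\preceq B\preceq3LI$, the spaces $W_0,\dots,W_{n-1}$ decompose $\mathbb R^d$. We claim that, for unit vectors $a\in W_i$ and $b\in W_j$,

$$|\langle Bb,Ja\rangle|\le8\sqrt{\beta_i\beta_j}. \tag{3.11}$$

If $j\le i$, this follows from $\|Bb\|\le2\beta_j$. If $i<j$, fix any $H=H(x)$ and let $Q=JH+HJ\succeq0$. We have $\|Ha\|\le2\beta_i$ and, since $Sb\in W_j$, also $\|HSb\|\le2\beta_j$. The Cauchy–Schwarz inequality for $Q$ gives $|\langle Sb,Qa\rangle|\le4\sqrt{\beta_i\beta_j}$. Hence

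$$|\langle HSb,Ja\rangle|\le|\langle Sb,Qa\rangle|+\|Ha\|\le6\sqrt{\beta_i\beta_j}.$$

As $\|HSb-Bb\|\le2\varepsilon\le2\sqrt{\beta_i\beta_j}$, this proves (3.11).

By (3.11), each of the $n^2$ blocks of $B^{-1/2}(BJ)B^{-1/2}$ has norm at most $8$. The whole matrix therefore has norm at most $8n$.

Finally, $\nabla\tilde f(B^{1/2}x)=B^{-1/2}g(x)$. So it suffices to reduce $\|\nabla\tilde f\|$ by the factor $\sqrt{3L/\varepsilon}\,\|g_0\|/\varepsilon_g$, and Theorem 2 applies. ∎

**Remark 4.** The factor $\varepsilon/\mu$ cannot be improved beyond logarithms. To see this, take $\bar H=0$ and apply Remark 2 to quadratics with spectrum in $[-\varepsilon,-\mu]\cup[\mu,\varepsilon]$.

## 4 Conclusion

The worst-case rate of MINRES extends, up to logarithmic factors, to all smooth strongly convex–strongly concave functions with an unknown splitting. The same holds for its faster rate under unequal moduli. Damping both the velocity and the residual on every time scale takes the place of Hessian smoothness.

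The results have three limitations. First, they concern the stationarity problem (1.1), and they do not improve the $\varepsilon_g^{-2}$ bound for general nonconvex minimization. Second, if the Hessian is only known to be uniformly invertible, with no common orientation, our bound is $\tilde O(\kappa^2)$. We do not know whether $\tilde O(\kappa)$ is possible on that larger class. Third, the constants are not optimized, and we have not tested the method numerically.

## References

1. J. Abernethy, K. A. Lai and A. Wibisono. Last-iterate convergence rates for min-max optimization: convergence of Hamiltonian gradient descent and consensus optimization. *ALT*, 2021.
2. A. d'Aspremont, D. Scieur and A. Taylor. Acceleration methods. *Found. Trends Optim.* 5, 2021.
3. A. Beznosikov, G. Scutari, A. Rogozin and A. Gasnikov. Distributed saddle-point problems under data similarity. *NeurIPS*, 2021.
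4. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
5. M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
6. M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié and A. Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*, 2021.
7. M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program.* 53, 1992.
8. A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.
9. O. Hinder, A. Sidford and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.
10. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. *COLT*, 2022.
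11. D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.
12. A. Lim and F. Roosta. Complexity guarantees for nonconvex Newton-MR under inexact Hessian information. arXiv:2308.09912, 2023.
13. T. Lin, C. Jin and M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.
14. H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
15. Y. Liu and F. Roosta. Convergence of Newton-MR under inexact Hessian information. *SIAM J. Optim.* 31, 2021.
16. Y. Liu and F. Roosta. A Newton-MR algorithm with complexity guarantees for nonconvex smooth unconstrained optimization. arXiv:2208.07095, 2022.
17. J. Lucas, S. Sun, R. Zemel and R. Grosse. Aggregated momentum: stability through passive damping. *ICLR*, 2019.
18. A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.
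19. Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
20. J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
21. C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. *SIAM J. Numer. Anal.* 12, 1975.
22. F. Roosta, Y. Liu, P. Xu and M. W. Mahoney. Newton-MR: inexact Newton method with minimum residual sub-problem solver. *EURO J. Comput. Optim.* 10, 2022.
23. H. Su, L. Zhang and J. Zhao. First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946, 2026.
24. P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.* 60, 1995.
25. E. Vecharynski and A. V. Knyazev. Absolute value preconditioning for symmetric indefinite linear systems. *SIAM J. Sci. Comput.* 35, 2013.
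26. W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
27. P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.
28. J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.* 194, 2022.
29. Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## A Appendix

### A.1 Verification of Example 1

(a) Let $J$ be the reflection that equals $I$ on $U$ and $-I$ on $U^\perp$. Write $s=u+v$ with $u\in U$ and $v\in U^\perp$. The cross terms cancel by the symmetry of $H(x)$, so

$$\langle H(x)s,Js\rangle=\langle u,H(x)u\rangle-\langle v,H(x)v\rangle\ge\mu\|s\|^2. \tag{A.1}$$

Integrating along a segment gives (1.2) with $\Lambda=\kappa$. It also shows that $Jg$ is $\mu$-strongly monotone. Hence $g$ has a unique zero $x^\star$ [20], and $\|g(x)\|\ge\mu\|x-x^\star\|$.

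(b) Scale so that $L=1$. Then $\sigma\le1$, and $Q=\nabla^2h$ satisfies $\mu I\preceq Q\preceq I$ at every point. Define $J(u,v)=\frac12(u+\sigma^2A^\dagger v,-v)$. Since $\|A^\dagger\|\le1/\sigma$, we have $\|J\|\le1$. For $s=(u,v)$, the identity $AA^\dagger=I$ and Young's inequality give

$$2\langle Hs,Js\rangle=\langle u,Qu\rangle+\sigma^2\langle Qu,A^\dagger v\rangle+\sigma^2\|v\|^2\ge\frac\mu2\|u\|^2+\frac{\sigma^2}2\|v\|^2 .$$

Integration along a segment gives the claim.

(c) Hadamard's theorem [20] states that a $C^1$ map of $\mathbb R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Thus $g^{-1}$ exists and is $(1/\mu)$-Lipschitz. This is (1.2) with $J=0$ and $\Lambda=L^2/\mu^2$.

### A.2 Proof of Properties 1

As a function of $p$, the expression in (2.1) has Hessian $\frac12H(x+p/2)-I$, with eigenvalues in $[-\frac32,-\frac12]$. At $p=0$, it has value $0$ and gradient $g(x)-w$. The uniqueness of $\hat p$, its defining equation, and (2.2) follow from strong concavity and smoothness. Danskin's theorem gives the formulas for $\nabla\Phi$.

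Now change $(x,w)$ by $(a,b)$. The defining equation gives $\|\Delta\hat p\|\le\|a\|+\frac12\|\Delta\hat p\|+\|b\|$. Therefore

$$\|\Delta\hat p\|\le2\|a\|+2\|b\|,\qquad \|\Delta\hat q\|\le4\|a\|+\|\Delta\hat p\|\le6\|a\|+2\|b\| .$$

Integrating along the segment bounds the first-order Taylor remainder of $\Phi$ by

$$3\|a\|^2+2\|a\|\|b\|+\|b\|^2\le4\|a\|^2+2\|b\|^2,$$

which is (2.3). ∎

### A.3 Why not accelerate the squared gradient norm directly?

For a quadratic $f$, the function $\frac12\|g\|^2$ is convex with condition number at most $\kappa^2$. Nesterov's method [19] then gives the MINRES rate at once. Acceleration also extends to star-convex and quasar-convex functions [9]. All these conditions imply that the function is nondecreasing along rays from its minimizer. For $\|g\|^2$, this can fail even when $f$ is strongly convex in two dimensions.

Take

$$f(x)=\tfrac12(x_1^2+3x_2^2)+\psi(2x_1-x_2),$$

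where $\psi$ is smooth and convex with bounded second derivative, vanishes on $(-\infty,1/2]$, and has $\psi'(1)=1/10$ and $\psi''(1)=100$. The stationary point is $0$. At $x=(1,1)$, we have $g(x)=(1.2,2.9)$ and

$$\big\langle\nabla\tfrac12\|g(x)\|^2,\,x\big\rangle=\langle H(x)g(x),x\rangle=9.9-50<0 .$$

So the residual decreases as one moves directly away from the solution. The analysis of Section 3.1 avoids this obstacle, since it never refers to the distance from the solution.
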